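# Prediction Intervals in High-Dimensional Regression: A Short Proof of Quantile Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence rates stated by Karmakar, Chudý and Wu for empirical quantiles of rolling sums of LASSO residuals. One elementary martingale inequality controls both the empirical distribution function and the noise term of the LASSO. It treats light and heavy tails, short and long memory, and linear and non-linear errors together. The original theorem is false as printed: three of its hypotheses need repair, and we give a counterexample for each. After these repairs all four rates hold, over wider ranges of forecasting horizons.

*Keywords:* consistency, LASSO, functional dependence, heavy tails, long memory, time-aggregation

## 1. Introduction

Consider the regression model

$$y_i=x_i^T\beta+e_i,\qquad \beta\in\mathbb R^p,\quad i=1,\dots,n,$$

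with deterministic covariates and stationary errors. Zhou et al. (2010) built prediction intervals (p.i.'s) for $y_{n+1}+\dots+y_{n+m}$ from quantiles of rolling sums of residuals. The manuscript of Karmakar, Chudý and Wu (KCW below) extends this method. Its Theorem 3.1 states four quantile rates for non-linear errors. Its main result, Theorem 4.5, states that these rates persist for LASSO residuals. Revised statements appear in Karmakar et al. (2022).

KCW split the empirical process into a martingale part and a smooth part and bound the oscillations of both. This takes Freedman's inequality, chaining, Burkholder's inequality and separate estimates for different regimes. Their LASSO step uses a family of Nagaev inequalities.

No oscillation bound is needed. A sample quantile is located by the empirical distribution function at two deterministic points, and a first-moment bound at those points suffices. The same bound in dimension $p$ controls the LASSO. The main proof consists of the three short arguments A.1–A.3.

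**Corrections to the statement.** The printed theorem is false, so we prove it with the following repairs.

1. KCW's sparsity conditions allow the shrinkage bias to exceed the claimed rate (Example 5.1). We give an error bound valid for every sparsity level and read off a sufficient condition.
2. The distribution function of the normalized sums needs positive slope at the quantile. KCW use this through their (6.14), which fails for some non-linear errors (Example 5.2). We assume it in general and prove it for linear errors in all four regimes and for a non-linear class.
3. KCW's predictive dependence measure does not control sums (Example 5.3). We use the functional dependence measure, as their appendix does, together with a predictive measure in Kolmogorov distance.

We also make the restricted eigenvalue condition explicit, as Karmakar et al. (2022) do.

**Earlier work.** The ingredients are known, and the simplification lies in combining them. Two-point inversion is classical (Serfling, 1980, Section 2.3), and Zhai et al. (2026) use it under functional dependence. Zhang et al. (2013) bound the empirical distribution of block sums pointwise by coupling. The projection bounds are due to Wu (2005), and conditioning on the last step is already in KCW's argument.

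Our Lemma 3.1 is an inequality of Nemirovski type (Dümbgen et al., 2010; Juditsky and Nemirovski, 2008), proved by standard log-sum-exp smoothing. Kuchibhotla and Patra (2019) note the use of such inequalities for the LASSO with independent heavy-tailed errors. The deterministic LASSO calculation is that of Bickel et al. (2009).

Section 2 defines the intervals. Sections 3 and 4 state the results without and with covariates, Section 5 gives the counterexamples, and Section 6 discusses the scope. Appendix A has the proofs. Appendix B treats KCW's particular penalty.

## 2. Construction of prediction intervals

Let $X$ be the matrix with rows $x_i^T$. Write $|\cdot|_q$ for the entrywise $\ell^q$ norm and $\|\cdot\|_q$ for the $L^q$ norm. The LASSO with penalty $\lambda=2r>0$ is

$$\hat\beta\in\arg\min_b\ \{n^{-1}|y-Xb|_2^2+2r|b|_1\},$$

and its residuals are $\hat e_i=y_i-x_i^T\hat\beta$. For a normalization $H_m>0$ and $m\le i\le n$, put

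$$Y_i=H_m^{-1}\sum_{j=i-m+1}^i e_j,\qquad \hat Y_i=H_m^{-1}\sum_{j=i-m+1}^i\hat e_j .$$

Let $F$ be the distribution function of $Y_i$, which depends on $m$. Let $F_n$ be the empirical distribution function of $Y_m,\dots,Y_n$.

Fix $0<u<1$. The $u$-quantile of $F$ is $\tilde Q=\inf\{x:F(x)\ge u\}$. Define $\hat Q$ in the same way from $F_n$, and $\bar Q$ from the empirical distribution of the $\hat Y_i$. The endpoints of the p.i. are $\sum_{i=n+1}^{n+m}x_i^T\hat\beta+H_m\bar Q$ at two levels $u$.

Throughout, $m=m_n\to\infty$. Positive constants $c,C$ may change from line to line and do not depend on $n,m,p$.

## 3. Asymptotic results without covariates

### 3.1. Dependence structure

Let $e_i=H(\mathcal F_i)$, where $\mathcal F_i=(\epsilon_i,\epsilon_{i-1},\dots)$ and the $\epsilon_i$ are i.i.d. Assume $Ee_i=0$ and $\|e_i\|_\rho<\infty$ for a fixed $1<\rho\le2$. A superscript $(k)$ means that $\epsilon_k$ is replaced by an independent copy.

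Let $F_1(v|\mathcal F_{i-1})=P(e_i\le v|\mathcal F_{i-1})$, with density $f_1$. Define $\delta_{k,q}=\|e_k-e_k^{(0)}\|_q$ and

$$\theta_k=\delta_{k,\rho}+\Big\|\sup_v\big|F_1(v|\mathcal F_{k-1})-F_1(v|\mathcal F_{k-1}^{(0)})\big|\Big\|_\rho,\qquad k\ge1 .$$

Set $\theta_0=1+\delta_{0,\rho}$ and $\theta_k=0$ for $k<0$. We assume one of two dependence conditions, each of which defines a rate $\Gamma_n$.

- **(SRD)** $\sum_k\theta_k<\infty$. Here $\Gamma_n=n^{1/\rho-1}$.
- **(LRD)** $\theta_k=O(k^{-\gamma}l(k))$, with $1/\rho<\gamma<1$ and $l>0$ slowly varying. Here $\Gamma_n=n^{1/\rho-\gamma}l(n)$.

We also use a density condition and a slope condition.

- **(DEN₀)** $\sup_vf_1(v|\mathcal F_0)\le c_0$ almost surely.
- **(SL)** There are $c,t_0>0$ such that $F(\tilde Q-t)\le u-ct$ and $F(\tilde Q+t)\ge u+ct$ for $0<t\le t_0$ and all large $m$.

KCW's condition (DEN) also bounds the derivative of $f_1$, which our theorems do not need.

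Suppose $e_i=\mu(\mathcal F_{i-1})+a_0\epsilon_i$, where $a_0\neq0$ and $\epsilon_i$ has a bounded density. Then $\theta_k\le(1+c_0)\delta_{k,\rho}$ for $k\ge1$, so only the usual functional dependence measure enters. All three error models simulated by KCW have this form.

### 3.2. A moment inequality

Let $\mathcal P_kG=E(G|\mathcal F_k)-E(G|\mathcal F_{k-1})$. Since $\mathcal P_kG=E(G-G^{(k)}|\mathcal F_k)$, Jensen's inequality gives

$$\big\||\mathcal P_kG|_\infty\big\|_\rho\le\big\||G-G^{(k)}|_\infty\big\|_\rho. \tag{3.1}$$

**Lemma 3.1.** *Assume (SRD) or (LRD). Let $G\in\mathbb R^d$ be an integrable function of $\mathcal F_n$. Suppose that, for some numbers $b_i\ge0$,*

$$\big\||\mathcal P_kG|_\infty\big\|_\rho\le\frac1n\sum_{i=1}^nb_i\theta_{i-k}\qquad\text{for all }k\le n.$$

*Then, with $\bar b=(n^{-1}\sum_ib_i^\rho)^{1/\rho}$ and $C$ independent of $G$, $b$ and $d$,*

$$E|G-EG|_\infty\le C(\log 2d)^{1-1/\rho}\,\bar b\,\Gamma_n .$$

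### 3.3. Quantile consistency

**Theorem 3.2 (Quantile consistency for the errors).** *Assume (DEN₀), (SL), and either (SRD) or (LRD). If $m\Gamma_n\to0$, then*

$$|\hat Q-\tilde Q|=O_P(m\Gamma_n).$$

For light tails take $\rho=2$. For heavy tails of index $1<\alpha<2$, take $\rho<\alpha$ sufficiently close to $\alpha$. This gives KCW's four rates. In the last two rows, $m=O(n^k)$.

| Regime | Rate | Range here | Range in KCW |
|---|---|---|---|
| Light, SRD | $m/\sqrt n$ | $m^2/n\to0$ | $m^3/n\to0$ |
| Light, LRD | $mn^{1/2-\gamma}l(n)$ | $mn^{1/2-\gamma}l(n)\to0$ | $m^{5/2-\gamma}n^{1/2-\gamma}l^2(n)\to0$ |
| Heavy, SRD | $mn^\nu$, all $\nu>1/\alpha-1$ | $k<\frac{\alpha-1}{\alpha}$ | $k<\frac{\alpha-1}{\alpha+1}$ |
| Heavy, LRD | $mn^\nu$, all $\nu>1/\alpha-\gamma$ | $k<\frac{\alpha\gamma-1}{\alpha}$ | $k<\frac{\alpha\gamma-1}{2\alpha+1-\alpha\gamma}$ |

Each range contains KCW's. For the second row, $(m\Gamma_n)^{5/2-\gamma}$ equals their expression times a negative power of $n$ and a slowly varying factor.

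### 3.4. Verifying the assumptions

The next result is not used in proving the theorems. Let $a_0\neq0$ and $a_j=0$ for $j<0$, and consider two types of coefficients:

- $\sum_j|a_j|<\infty$ and $\sum_ja_j\ne0$, with $D_m=1$;
- $a_j=j^{-\gamma}l(j)$ for $j\ge1$, where $1/\rho<\gamma<1$, with $D_m=m^{1-\gamma}l(m)$.

**Proposition 3.3.**

*(a) (Linear errors.) Let $e_i=\sum_ja_j\epsilon_{i-j}$, where $\epsilon_0$ is centered with bounded density. Assume one of the following:*

- *$E\epsilon_0^2<\infty$, with $\alpha=\rho=2$ and $h_m=\sqrt m$;*
- *$\epsilon_0$ is in the domain of attraction of an $\alpha$-stable law, with $1<\rho<\alpha<2$ and $h_m=\inf\{x:P(|\epsilon_0|>x)\le1/m\}$.*

*Then (DEN₀), (SL), and the corresponding one of (SRD) and (LRD) hold, with KCW's normalization $H_m=h_mD_m$.*

*(b) (Lipschitz errors.) Let $\rho=2$ and let the $\epsilon_i$ be standard normal. Assume (DEN₀) and $|H(z)-H(z')|\le\sum_j|a_j||z_j-z_j'|$. Then (SL) holds with $H_m=\sqrt mD_m$.*

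*(c) (KCW's conditions.) Put $\|e_\cdot\|_{q,\chi}=\sup_{t\ge0}(t+1)^\chi\sum_{k\ge t}\delta_{k,q}$. If KCW's (DEN) holds and $\|e_\cdot\|_{\rho,\chi}<\infty$ for some $\chi>1/2$, then (SRD) holds.*

## 4. Asymptotic results in presence of covariates

Let $J$ be the support of $\beta$, let $s=|J|$, and let $\mathcal C=\{v:|v_{J^c}|_1\le3|v_J|_1\}$. The restricted eigenvalue condition is:

- **(RE)** $|Xv|_2\ge\kappa\sqrt n\,|v_J|_2$ for all $v\in\mathcal C$, with a constant $\kappa>0$.

Put $w_i=x_{i-m+1}+\dots+x_i$. Let $W$ be the least number such that $|w_i^Tv|\le W|Xv|_2/\sqrt n$ for all $m\le i\le n$ and $v\in\mathcal C$. Cauchy–Schwarz and (RE) give

$$W\le\min\Big\{\sqrt{mn},\ 4\kappa^{-1}\sqrt s\max_i|w_i|_\infty\Big\}.$$

Finally, put $K=(n^{-1}\sum_i|x_i|_\infty^\rho)^{1/\rho}$ and $V=n^{-1}\sum_ix_ie_i$.

**Theorem 4.1 (Quantile consistency for LASSO).** *Assume the conditions of Theorem 3.2, (RE), and $p\to\infty$. Let*

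$$r\ge AK(\log2p)^{1-1/\rho}\,\Gamma_n \tag{4.1}$$

*for a sufficiently large constant $A$. Then*

$$|\bar Q-\tilde Q|=O_P\Big(m\Gamma_n+\frac{W\sqrt s\,r}{H_m}\Big). \tag{4.2}$$

*In particular, all four rates of Theorem 3.2 hold for $\bar Q$ under the sparsity condition*

$$W\sqrt s\,r=O(mH_m\Gamma_n). \tag{4.3}$$

*Condition (4.1) may be replaced by any choice of $r$ for which $P(|V|_\infty\le r/2)\to1$.*

**Remark.** For bounded covariates and $r\asymp(\log p)^{1-1/\rho}\Gamma_n$, condition (4.3) holds in every regime once

$$s(\log p)^{1-1/\rho}=O(H_m).$$

For light tails and short memory this reads $s^2\log p=O(m)$, in place of KCW's $s^2\log p\ll n$. In that regime, if $W=O(m)$, it suffices that $s=O(m/(nr^2))$. This includes the light-tailed sparsity condition of Karmakar et al. (2022).

## 5. Counterexamples to the printed statements

All three examples belong to KCW's light-tailed short-memory case, where $H_m=\sqrt m$ and the claimed rate is $m/\sqrt n$. KCW's dependence condition is summability of

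$$\psi_{k,q}=\sup_v\|f_1(v|\mathcal F_k)-f_1(v|\mathcal F_k^{(0)})\|_q.$$

We read the norm in their penalty as $\|e_\cdot\|_{q,\chi}$, following Karmakar et al. (2022). The manuscript builds it from $\psi$, which would give zero penalty for i.i.d. errors.

**Example 5.1 (Sparsity).** Let the errors be i.i.d. $N(0,1)$, let $n$ be even, and let $p=n^2$. Take a design with entries $\pm1$, whose first column is all ones and whose other columns sum to zero. Let $\beta=(1,0,\dots,0)^T$.

Then (RE) holds with $\kappa=1$. Since $s=1$ and $|X|_8=n^{3/8}$, KCW's (4.8)–(4.10) hold with $q=8$ and dependence index $3/2$. Their penalty is $r=A\sqrt{\log p/n}$, with $A$ large.

By A.3, $|V|_\infty\le r/2$ with probability tending to one. The objective separates into the first coordinate and the rest, so on this event $\hat\beta=(1+V_1-r,0,\dots,0)^T$. Hence

$$\bar Q-\hat Q=\sqrt m\,(r-V_1)\ge\sqrt m\,r/2 .$$

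If $m=o(\log n)$, this is of larger order than $m/\sqrt n$. Since $\hat Q-\tilde Q=O_P(m/\sqrt n)$, KCW's Theorem 4.5 fails. The example also attains the second term of (4.2).

**Example 5.2 (Slope).** Let the $Z_i$ be i.i.d. symmetric signs. Independently, let the $U_i$ be i.i.d. with a smooth symmetric density supported in $[-1/4,1/4]$. Put $e_i=Z_i+U_i-U_{i-1}$.

Then (DEN) holds, all dependence coefficients vanish from lag 2 on, and the long-run variance is 1. For odd $m$, telescoping gives $|Y_i|\ge1/(2\sqrt m)$.

If $n$ is also odd, the sample median is one of the $Y_i$ and has a symmetric law. With probability at least $1/2$, it is therefore at distance at least $1/(2\sqrt m)$ from any given number. This contradicts the rate $m/\sqrt n$ when $m^3/n\to0$.

**Example 5.3 (Dependence).** Let all $\zeta_i,\zeta_i',\eta_i$ be independent $N(0,1)$. Put $G_i=\sum_{k\ge0}(k+1)^{-3/4}\eta_{i-k}$ and

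$$e_i=\zeta_i\tanh G_{i-1}+\zeta_i'\operatorname{sech}G_{i-1}+\zeta_{i-1}/2 .$$

The predictive law is $N(\zeta_{i-1}/2,1)$. So (DEN) holds and $\psi_{k,q}=0$ for $k\ge1$. Given $\eta$, the $Y_i$ are $m$-dependent centered normals with variances

$$v_i=\frac54+\frac1m\sum_{j=i-m}^{i-2}\tanh G_j\in\Big[\frac14,\frac94\Big].$$

Thus (SL) holds too.

Take $u=3/4$, so that $\tilde Q\asymp1$, and let $m=o(n^{1/4})$. Suppose $\hat Q-\tilde Q=O_P(m/\sqrt n)$. Given $\eta$, the variable $F_n(x)$ has variance $O(m/n)$ and a mean that is 1-Lipschitz in $x$. With $\Phi$ the standard normal distribution function, it follows that

$$g(\eta):=\frac1{n-m+1}\sum_{i=m}^n\Phi(\tilde Q/\sqrt{v_i})=u+O_P(m/\sqrt n).$$

Now add $n^{-1/2}$ to each $\eta_k$ with $|k|\le n$. The likelihood ratio has second moment at most $e^3$, so the same estimate holds after the shift.

However, the shift raises every $G_j$ with $0\le j\le n$ by at least $n^{-1/4}$. By ergodicity, a positive fraction of these $G_j$ lie in $[-1,1]$. So $g$ falls by at least $cn^{-1/4}$ with probability tending to one. This is a contradiction, because $m/\sqrt n=o(n^{-1/4})$.

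## 6. Discussion

The four rates are the single quantity $m\Gamma_n$. The factor $\Gamma_n$ bounds the fluctuation of an average of $n$ errors, and the factor $m$ counts the windows containing a given error. The same $\Gamma_n$ sets the LASSO penalty, including for non-linear errors with long memory.

Section 5 shows that the printed hypotheses are insufficient, but not that our replacements are the weakest possible. Two related statements are not proved here. First, we do not claim that summability of $\psi_{k,\rho}$ and $\delta_{k,\rho}$ can always replace (SRD). Second, we recover the light-tailed sparsity condition of Karmakar et al. (2022) only for designs with $W=O(m)$.

## References

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist. 37*, 1705–1732.

Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

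Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math. 30*, 207–216.

Dümbgen, L., S. A. van de Geer, M. C. Veraar, and J. A. Wellner (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly 117*, 138–160.

Ibragimov, I. A. and Yu. V. Linnik (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

Juditsky, A. and A. S. Nemirovski (2008). Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

Karmakar, S., M. Chudý, and W. B. Wu (KCW). Prediction intervals in high-dimensional regression. Manuscript.

Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Series Anal.* arXiv:2012.08223.

Kuchibhotla, A. K. and R. K. Patra (2019). On least squares estimation under heteroscedastic and heavy-tailed errors. arXiv:1909.02088.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab. 7*, 745–789.

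Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA 102*, 14150–14154.

Wu, W. B. and Y. N. Wu (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Statist. 10*, 352–379.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Conformal coverage for time series: validity and inference. arXiv:2609.33868.

Zhang, T., H.-C. Ho, M. Wendler, and W. B. Wu (2013). Block sampling under strong dependence. arXiv:1312.5807.

Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*, 1436–1446.

## Appendix A: Proofs

### A.1. Proof of Lemma 3.1

Let $\sigma^\rho=\sum_{k\le n}E|\mathcal P_kG|_\infty^\rho$. Recall Young's inequality $|f*g|_\rho\le|f|_\rho|g|_1$. Under (SRD) it gives $\sigma\le n^{-1}|b|_\rho\sum_k\theta_k=C\bar b\Gamma_n$. Under (LRD), split $\theta$ at lag $n$ and use $|b|_1\le n\bar b$ and Karamata's theorem:

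$$\sigma\le\frac{|b|_\rho}n\sum_{k<n}\theta_k+\frac{|b|_1}n\Big(\sum_{k\ge n}\theta_k^\rho\Big)^{1/\rho}\le C\bar b\,\Gamma_n. \tag{A.1}$$

Put $L(v)=\log\sum_{j=1}^d(e^{v_j}+e^{-v_j})$, so that $L(v)\ge|v|_\infty$ and $L(0)=\log2d$. The first two derivatives of $L$ in direction $h$ are the mean and variance of a distribution on the numbers $\pm h_j$. Hence

$$L(v+h)-L(v)-\nabla L(v)^Th\le\min\{2|h|_\infty,\ |h|_\infty^2/2\}\le2|h|_\infty^\rho .$$

Apply this along the martingale with increments $t\mathcal P_kG$, $-N<k\le n$, where $t>0$. The linear terms have mean zero, so

$$t\,E|G-E(G|\mathcal F_{-N})|_\infty\le\log2d+2t^\rho\sigma^\rho .$$

As $N\to\infty$, $E(G|\mathcal F_{-N})\to EG$ in $L^1$. Take $t=(\log2d)^{1/\rho}/\sigma$, or let $t\to\infty$ if $\sigma=0$. This gives $E|G-EG|_\infty\le3(\log2d)^{1-1/\rho}\sigma$. ∎

### A.2. Proof of Theorem 3.2

Fix $x$ and let $I_i=\mathbf 1\{Y_i\le x\}$. For $k<i$ we have $\mathcal P_kI_i=\mathcal P_kg_i$, where

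$$g_i=E(I_i|\mathcal F_{i-1})=F_1\Big(H_mx-\sum_{j=i-m+1}^{i-1}e_j\ \Big|\ \mathcal F_{i-1}\Big).$$

By (DEN₀),

$$|g_i-g_i^{(k)}|\le\sup_v\big|F_1(v|\mathcal F_{i-1})-F_1(v|\mathcal F_{i-1}^{(k)})\big|+c_0\sum_{j=i-m+1}^{i-1}|e_j-e_j^{(k)}| .$$

So (3.1) gives $\|\mathcal P_kI_i\|_\rho\le C\sum_{j=i-m+1}^i\theta_{j-k}$. This also holds for $k=i$, because $\theta_0\ge1$, and for $k>i$, where the left side vanishes.

Each $j$ lies in at most $m$ windows. Also $m=o(n)$, since $m\Gamma_n\to0$ and $n\Gamma_n\to\infty$. Thus Lemma 3.1 applies to $G=F_n(x)$ with $d=1$ and $b_j=Cm$, and gives

$$\sup_xE|F_n(x)-F(x)|\le Cm\Gamma_n .$$

If $|\hat Q-\tilde Q|>t$, then $F_n(\tilde Q+t)<u$ or $F_n(\tilde Q-t)\ge u$. For $t\le t_0$, (SL) then forces $|F_n-F|\ge ct$ at one of these two points. By Markov's inequality,

$$P(|\hat Q-\tilde Q|>t)\le Cm\Gamma_n/t .$$

Take $t=Mm\Gamma_n$, which for each fixed $M$ is eventually at most $t_0$. ∎

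### A.3. Proof of Theorem 4.1

We have $EV=0$. Replacing $\epsilon_k$ changes both $V$, in sup norm, and the scalar $|V|_\infty$ by at most $n^{-1}\sum_i|x_i|_\infty|e_i-e_i^{(k)}|$. By (3.1), Lemma 3.1 applies to each with $b_i=|x_i|_\infty$. It gives

$$E|V|_\infty\le CK(\log2p)^{1-1/\rho}\Gamma_n,\qquad E\big||V|_\infty-E|V|_\infty\big|\le CK\Gamma_n .$$

Since $p\to\infty$, (4.1) with $A\ge4C$ and Markov's inequality yield $P(|V|_\infty\le r/2)\to1$.

Work on this event and put $\Delta=\hat\beta-\beta$. Comparing the objective at $\hat\beta$ and at $\beta$ gives

$$\frac{|X\Delta|_2^2}n\le2V^T\Delta+2r(|\beta|_1-|\hat\beta|_1)\le3r|\Delta_J|_1-r|\Delta_{J^c}|_1 .$$

So $\Delta\in\mathcal C$. By (RE), $|\Delta_J|_1\le\sqrt s\,|X\Delta|_2/(\kappa\sqrt n)$, and hence $|X\Delta|_2/\sqrt n\le3r\sqrt s/\kappa$.

An empirical quantile moves by no more than the largest change in the data. Therefore

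$$|\bar Q-\hat Q|\le\max_i|\hat Y_i-Y_i|=\frac{\max_i|w_i^T\Delta|}{H_m}\le\frac{3W\sqrt s\,r}{\kappa H_m}.$$

Theorem 3.2 now gives (4.2). ∎

### A.4. Proof of Proposition 3.3

Put $z_k=(a_{k-m+1}+\dots+a_k)/D_m$. For large $m$,

$$\sup_k|z_k|\le C,\qquad |z_k|\ge c\ \text{ for }m/2\le k<m,\qquad \sum_k|z_k|^\rho\le Cm. \tag{A.2}$$

The first two bounds follow from the assumptions on $\sum_ja_j$, or from Karamata's theorem. The third is the Young estimate of A.1, with $n=m$, $b_i=1$ and $|a_k|$ in place of $\theta_k$.

**(a)** Condition (DEN₀) is immediate, and $\theta_k\le C|a_k|$ for $k\ge1$. For (SL) we use the classical Fourier argument for local limit theorems.

The characteristic function $\varphi$ of $\epsilon_0$ satisfies

$$\log\varphi(t)=-\omega(|t|)\{1-\mathrm i\tau\operatorname{sgn}t+o(1)\},\qquad t\to0 .$$

Here $\tau$ is real, $\omega$ is regularly varying at zero with index $\alpha$, and $\omega(1/h_m)\asymp1/m$ (Ibragimov and Linnik, 1971, Section 2.6). With finite variance, $\omega(t)=t^2E\epsilon_0^2/2$ and $\tau=0$.

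The characteristic function of $Y_i$ is $\varphi_m(t)=\prod_k\varphi(z_kt/h_m)$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $\omega(|z_k|/h_m)\le C|z_k|^\rho/m$. With (A.2), this shows $\sum_k\omega(|z_k|/h_m)\asymp1$.

By regular variation, every subsequence therefore has a further subsequence along which

$$\varphi_m(t)\to\exp\{-|t|^\alpha(c_1-\mathrm ic_2\operatorname{sgn}t)\}\quad\text{for all }t,\qquad c_1>0 .$$

The limit law is stable with index $\alpha>1$, so its density is continuous and positive on $\mathbb R$.

To get convergence in $L^1$, keep only the factors with $m/2\le k<m$, and fix a small $\eta>0$.

- For $1\le|t|\le\eta h_m$, Potter's bounds and $\alpha>1$ bound each factor in modulus by $e^{-c|t|/m}$. Hence $|\varphi_m(t)|\le e^{-c|t|}$.
- For $|t|>\eta h_m$, each factor has modulus at most some $\vartheta<1$, because $\epsilon_0$ has a density. That density is bounded, so $\varphi\in L^2$. Cauchy–Schwarz on two factors bounds the integral of $|\varphi_m|$ over this range by $Ch_m\vartheta^{m/2-3}\to0$.

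By Fourier inversion, the densities converge uniformly along the subsequence, and so $\tilde Q$ converges too. Since the original subsequence was arbitrary, the density of $Y_i$ is bounded below on $[\tilde Q-1,\tilde Q+1]$, uniformly for large $m$. This gives (SL).

**(b)** The last bound in (A.2) also holds with $|a_j|$ in place of $a_j$. So $Y_i$ is a $C$-Lipschitz function of the innovations in the $\ell^2$ norm.

The Gaussian isoperimetric inequality (Borell, 1975) says that the $\ell^2$-neighborhood of radius $t$ of a set of measure $\Phi(z)$ has measure at least $\Phi(z+t)$. Thus $\Phi^{-1}(F(x+t))\ge\Phi^{-1}(F(x))+t/C$. By (DEN₀), $F(\tilde Q)=u$. Taking $x=\tilde Q$ and $x=\tilde Q-t$ gives (SL).

**(c)** Let $D(v)=F_1(v|\mathcal F_{k-1})-F_1(v|\mathcal F_{k-1}^{(0)})$. Then $D$ vanishes at $\pm\infty$ and $|D''|\le2c_0$. If $|D|$ attains its maximum $M$ at $v_0$, then $|D(v)|\ge M-c_0(v-v_0)^2$. Hence

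$$cM^{3/2}\le\int|D(v)|\,dv\le E\big(|e_k-e_k^{(0)}|\ \big|\ \mathcal F_{k-1},\mathcal F_{k-1}^{(0)}\big),$$

and $\|M\|_\rho\le C\delta_{k,\rho}^{2/3}$. By Hölder's inequality,

$$\sum_{2^j\le k<2^{j+1}}\delta_{k,\rho}^{2/3}\le C2^{j(1-2\chi)/3},$$

which is summable in $j$. ∎

## Appendix B: Additional information for Section 4

For bounded covariates, light tails and short memory, (4.1) already covers KCW's penalty. For unbounded covariates their penalty can be smaller than (4.1). We check here that the last clause of Theorem 4.1 applies to it, using the dyadic blocking of Wu and Wu (2016). Nothing in Appendix A depends on this.

**Proposition B.1.** *Suppose $\|e_\cdot\|_{q,\chi}<\infty$ for some $q>1$ and $\chi>0$. Suppose also that $\sum_ix_{ij}^2\le n$ for all $j$, and that $p\to\infty$. Put*

$$\varpi_n=\sum_{h\ge0}2^{-h\chi}\min(2^h,n)^{(1/2-1/q)_+}.$$

*Then $P(|V|_\infty\le r/2)\to1$ whenever*

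$$r\ge\max\big\{A\sqrt{\log p/n},\ B\varpi_n|X|_q/n\big\},$$

*with $A$ a large constant and $B\to\infty$ arbitrarily slowly. For $q\le2$ the first term may be omitted.*

When $\chi>1/2-1/q$, the factor $\varpi_n$ is bounded and this is KCW's (4.7), with the norms absorbed into $A$ and $B$. A Nagaev bound likewise needs $B\to\infty$ to make its polynomial term vanish.

*Proof.* Write $e_i=\sum_{k\ge0}d_{i,k}$, where

$$d_{i,k}=E(e_i|\epsilon_{i-k},\dots,\epsilon_i)-E(e_i|\epsilon_{i-k+1},\dots,\epsilon_i).$$

For fixed $k$ these are martingale differences as $i$ decreases, and $\|d_{i,k}\|_q\le\delta_{k,q}$. For martingale differences $\xi_i$, Burkholder's inequality gives $\|\sum_i\xi_i\|_q^{q'}\le C\sum_i\|\xi_i\|_q^{q'}$ with $q'=\min(q,2)$.

If $q\le2$, summing over $k$ gives $E|nV|_q^q\le C|X|_q^q$, which suffices.

Now let $q>2$ and $e_{i,h}=\sum_{2^h\le k+1<2^{h+1}}d_{i,k}$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $2^{h+1}$, the last possibly shorter. Let $Z_{bj}$ be the sum of $x_{ij}e_{i,h}$ over block $b$. Blocks of the same parity are independent. Burkholder's and Hölder's inequalities give

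$$\sum_bEZ_{bj}^2\le\sigma_h^2,\qquad\sum_{b,j}E|Z_{bj}|^q\le\mu_h^q,$$

where $\sigma_h=C2^{-h\chi}\sqrt n$ and $\mu_h=C2^{-h\chi}\min(2^h,n)^{1/2-1/q}|X|_q$.

For independent centered $Z_b$, the inequality of Nagaev (1979) states that

$$P\Big(\Big|\sum_bZ_b\Big|>x\Big)\le C_qx^{-q}\sum_bE|Z_b|^q+2\exp\Big(-c_qx^2\Big/\sum_bEZ_b^2\Big).$$

Apply it to each parity, take a union bound over $j$, and integrate the tail. This gives

$$E\Big(\max_j\Big|\sum_ix_{ij}e_{i,h}\Big|-C\sigma_h\sqrt{\log2p}\Big)_+\le C(\sigma_h+\mu_h).$$

Summing over $h$ yields $n|V|_\infty\le C\sqrt{n\log2p}+O_P(\sqrt n+\varpi_n|X|_q)$, which proves the claim. ∎
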